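# How much memory does contractive error feedback need? A sharp threshold for sign compression under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Contractive error feedback (ConEF; Li et al., 2023) saves memory by compressing the error vector. With the scaled-sign gradient compressor, its authors saved almost nothing unless a fraction $\beta$ of the error was withheld from the feedback. We determine how far the saving can go for gradient noise with independent Gaussian coordinates, vanishing step sizes, and unbiased, sign-symmetric error compressors that use fresh randomness.

In dimension $d$, any such compressor with $M\le cd$ bits that lets the method converge adds at least $(1-\beta)/(2\beta+C\sqrt{M/d})$ times the variance of the gradient noise. A compressor tuned to the noise attains this bound, up to the value of $C$ and an arbitrarily small additive term, once $M$ exceeds an effective dimension by a factor of order $\log^2d$. That effective dimension is also necessary.

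If coordinate $j$ has noise level $j^{-a}$ with $a>1/2$, there is a sharp transition. A fixed slowdown between $1$ and $(1+\beta)/(2\beta)$ takes $\Theta(d)$ bits, while any larger fixed slowdown takes $\tilde\Theta(d^{1/(2a)})$ bits. In the same noise model we derive a broken power law for the uncompressed error vector, of the kind Li et al. observed in experiments.

## 1 Introduction

Consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1}$$

where $f$ is smooth and possibly nonconvex, and $N$ workers draw stochastic gradients of $f$. Compressing these gradients saves bandwidth. Error feedback repairs the resulting bias, but each worker must then keep an extra vector as large as the model. We ask how few bits this vector can occupy when the gradient compressor is the scaled sign,

$$\mathcal Q(\mathbf p)=\frac{\|\mathbf p\|_1}{d}\operatorname{sign}(\mathbf p).$$

**Sign compression and error feedback.** Error feedback goes back to Seide et al. (2014). It was analyzed by Stich et al. (2018) and, for the scaled sign, by Karimireddy et al. (2019). These analyses describe $\mathcal Q$ through a contraction $\|\mathcal Q(\mathbf p)-\mathbf p\|^2\le\delta\|\mathbf p\|^2$, as does the tight worst-case theory of Berg Thomsen et al. (2026). For the scaled sign $\delta=1-1/d$, which says little about the shape of the error vector. The scalar recursion with a fixed scale is classical in delta modulation (Fine, 1968; Gersho, 1972). Here the scale is random and couples all the coordinates.

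**Compressing the error vector.** ConEF (Li et al., 2023) passes the error through an unbiased compressor with relative variance $\theta$. Its convergence proof, through Lemma 1 of that paper, needs $\delta(1+\sqrt\theta)^2<1$. MicroAdam (Modoranu et al., 2024) uses a condition of the same kind. For the scaled sign, the ConEF condition forces $\theta=O(d^{-2})$, which takes $\Omega(d\log d)$ bits (Safaryan et al., 2022).

The experiments of Li et al. show a different picture. With ordinary feedback, their count sketch needed 95% of the model size. With the partial feedback of Abdi and Fekri (2020), which withholds a fraction $\beta$ of the error, 10% was enough at $\beta=0.9$. They link this gain to a broken power law in the error vector, and leave both findings empirical.

We prove the following for independent Gaussian noise coordinates and the error compressors of Assumption 3 below. Write $\omega$ for the variance added by the error compressor, relative to that of the gradient noise.

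- **Lower bounds for every noise profile.** A convergent run with $M\le cd$ bits has $\omega\ge(1-\beta)/(2\beta+C\sqrt{M/d})$. Ordinary feedback therefore needs $\Omega(d)$ bits for bounded $\omega$, even if nearly all the noise is in one coordinate. A second bound identifies an effective dimension that no choice of $\beta$ can avoid (Theorem 1).
- **A matching compressor.** Given the noise profile, the constant $(1-\beta)/(2\beta)$ can be approached with memory within a factor $O(\log^2d)$ of the effective dimension (Theorem 2). For power-law noise this gives a sharp threshold between linear and sublinear memory (Corollary 1).
- **The shape of the error vector.** Without error compression, the stationary size of an error coordinate depends on its noise level through a broken power law with exponents $0,\frac12,\frac32,2$. Only $0$ and $2$ remain when $\beta=0$ (Theorem 3).

## 2 Preliminaries

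**Notation.** The Euclidean norm is $\|\cdot\|$. The operations $|\mathbf u|$ and $\mathbf u\circ\mathbf v$ act entrywise, and $\mathbf u_H$ is the restriction of $\mathbf u$ to the index set $H$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\lesssim,\asymp$ hide such constants. Throughout, $d\ge2$, $\beta\in[0,1)$ and $\gamma=1-\beta$.

Algorithm 1 is partial ConEF (Li et al., 2023, Algorithm 4) with the scaled sign. We measure the error in units of the step size $\eta$. Ordinary ConEF is the case $\beta=0$.

> **Algorithm 1: partial ConEF with the scaled sign**
>
> Start from $\mathbf x_0$ and $\mathbf e_0^i=\mathbf 0$. For $t=0,\dots,T-1$:
>
> 1. Worker $i$ forms $\mathbf p_t^i=\mathbf g_t^i+\gamma\mathbf e_t^i$, $\ s_t^i=\|\mathbf p_t^i\|_1/d$ and $\mathbf q_t^i=\operatorname{sign}(\mathbf p_t^i)$.
> 2. The model becomes $\mathbf x_{t+1}=\mathbf x_t-\frac\eta N\sum_i s_t^i\mathbf q_t^i$.
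> 3. Worker $i$ forms $\mathbf u_t^i=\mathbf e_t^i+\mathbf g_t^i-s_t^i\mathbf q_t^i$ and stores $\mathbf e_{t+1}^i=\mathcal C(\mathbf u_t^i)$.

The workers will be identically distributed, so we usually drop the index $i$.

## 3 Limits of memory saving in ConEF

### 3.1 Setting

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 2.** The stochastic gradients are $\mathbf g_t^i=\nabla f(\mathbf x_t)+\boldsymbol\xi_t^i$. The $\boldsymbol\xi_t^i$ are independent with law $\mathcal N(\mathbf 0,\operatorname{diag}(\sigma_j^2))$, where $\sigma_1\ge\dots\ge\sigma_d>0$. Put $\boldsymbol\sigma=(\sigma_j)_j$ and $\sigma=\|\boldsymbol\sigma\|$.

**Assumption 3 ($M$-bit error compressor).** Each call of $\mathcal C$ uses fresh randomness, and for every $\mathbf u$:

- (a) $\mathbb E\,\mathcal C(\mathbf u)=\mathbf u$.
- (b) $\mathcal C(\boldsymbol\varepsilon\circ\mathbf u)$ has the law of $\boldsymbol\varepsilon\circ\mathcal C(\mathbf u)$ for all $\boldsymbol\varepsilon\in\{\pm1\}^d$.
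- (c) $\mathcal C(\mathbf u)$ is determined by a stored string of $M$ bits, a random seed independent of $\mathbf u$, and the magnitudes $|\mathbf u|$.

Assumption 3 covers stochastic quantization, importance sampling, and freshly hashed depth-one count sketches with stochastically rounded counters. Giving all the magnitudes for free only strengthens the lower bound. Our constructions use at most two real scale factors computed from them, just as a quantizer stores a norm.

We keep $d$ fixed and let $T\to\infty$ with $\eta\to0$ and $\eta T\to\infty$. This includes the step size of Li et al. Define

$$\Gamma_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2,\qquad \omega_T=\frac1{\sigma^2T}\sum_{t<T}\mathbb E\|\mathcal C(\mathbf u_t)-\mathbf u_t\|^2 .$$

Our constructions will satisfy

$$\Gamma_T\le(1+o(1))\left[\frac{f(\mathbf x_0)-f^*}{\eta T}+\frac{L\eta\sigma^2}{2N}(1+\omega_T)\right].\tag{2}$$

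This is the SGD bound with its variance multiplied by $1+\omega_T$, so we call $1+\omega_T$ the *slowdown*. The *effective dimension* at level $\lambda>0$ is

$$d_\lambda=\sum_{j=1}^d\min\Big\{1,\frac{d\sigma_j^2}{\lambda\sigma^2}\Big\}.$$

### 3.2 Lower bounds

**Theorem 1.** Let Assumptions 1–3 hold with $1\le M\le cd$. Suppose that $\Gamma_T\to0$ and that $\omega=\liminf_T\omega_T$ is finite. Then

$$\text{(i)}\quad\omega\ge\frac{1-\beta}{2\beta+C\sqrt{M/d}},\qquad\qquad\text{(ii)}\quad M\ge c\,d_\omega .$$

The proof is in Appendix B. The compressor may be designed with knowledge of $f$, $\boldsymbol\sigma$, $\beta$ and $T$.

The added variance causes a real loss of accuracy, as the next statement shows.

**Proposition 1.** Let Assumptions 2 and 3 hold with $1\le M\le cd$. Let $N=1$ and $f(\mathbf x)=\frac12\|\mathbf x\|^2$. If $\kappa=\liminf_T2\Gamma_T/(\eta\sigma^2)$ is finite, then (i) and (ii) hold with $\kappa-1$ in place of $\omega$.

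For comparison, uncompressed SGD started at the minimizer has $\kappa=1$.

**Where the constant comes from.** The scaled sign moves every coordinate by the same amount $s$, including coordinates with almost no noise. The error vector therefore has a *floor* of height about $s$. An energy identity shows that $ds^2$ is on average at least a fraction $\frac{1-\beta}{1+\beta}$ of all the variance entering the error vector.

A compressor with $o(d)$ bits cannot remember the signs of this floor. Its best option is to output nearly random signs of height $s$, which the next message removes. This costs variance $ds^2$, and that variance enters the error vector in turn. The resulting equation $\omega=\frac{1-\beta}{1+\beta}(1+\omega)$ gives $\omega=\frac{1-\beta}{2\beta}$, and has no finite solution when $\beta=0$.

### 3.3 A matching error compressor

Algorithm 2 carries out this strategy. For a small absolute constant $c_0$ and a level $\lambda>0$, set

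$$k=\Big\lfloor\frac{c_0M}{\ln d}\Big\rfloor,\qquad\rho=\frac1{32}\sqrt{\frac Md},\qquad\Lambda=\frac{(\beta+\rho)d}{\gamma}+k+1,\qquad\alpha=\frac{\gamma\sigma}{28}\sqrt{\frac\lambda d}.$$

Split the coordinates into the head $H=\{1,\dots,k\}$, the tail $J=\{k+1,\dots,d-1\}$, and coordinate $d$. The last coordinate keeps the scale of the next message from becoming too small. Let $\|\cdot\|_K$ be the norm on $\mathbb R^J$ with unit ball

$$K=\Big\{\mathbf y:\ \|\mathbf y\|_\infty\le1,\ \sum_{j\in J}(|y_j|-4\rho)_+^2\le k\Big\}.$$

> **Algorithm 2: floor-matching compressor $\mathcal C(\mathbf u)$**
>
> 1. Set $A=\max\big\{\|\mathbf u_J\|_K,\ (\|\mathbf u_H\|_1+\max\{|u_d|,\Lambda\alpha\})/\Lambda\big\}$.
> 2. Round $\mathbf u_H$ without bias to multiples of $\|\mathbf u_H\|_1/d^2$, preserving its $\ell_1$ norm.
> 3. With $\ell=\Lambda A-\|\mathbf u_H\|_1$, replace $u_d$ by $\pm\ell$ with probabilities $\frac12(1\pm u_d/\ell)$.
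> 4. Replace $\mathbf u_J$ by a random vector in $\{\pm A\}^J$ with mean $\mathbf u_J$, using Lemma 4.

Every output $\mathbf e$ satisfies $\gamma\|\mathbf e\|_1/d=(1+\rho)A$. The next message therefore has nearly the scale needed to cancel the tail.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $0<\lambda\le d$, and suppose

$$C\gamma^{-4}(1+1/\lambda)\,d_\lambda\ln^2d\ \le\ M\ \le\ d .$$

Then Algorithm 2 satisfies Assumption 3, the rate (2) holds, and

$$\limsup_T\sqrt{\omega_T}\ \le\ \sqrt{\frac{1-\beta}{2\beta+\frac1{16}\sqrt{M/d}}}+\sqrt\lambda .$$

A constant number of bits per coordinate reaches any fixed slowdown greater than one.

**Proposition 2.** Let Assumptions 1 and 2 hold and let $0<\lambda\le1$. Some compressor satisfies Assumption 3 with $M\le Cd\ln(2/(\gamma\lambda))$ and gives both (2) and $\limsup_T\omega_T\le\lambda$.

Appendix C proves these two statements and the following corollary. Let $M^*(\lambda)$ be the least $M$ for which a compressor satisfying Assumption 3 achieves $\Gamma_T\to0$ and $\limsup_T\omega_T\le\lambda$.

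**Corollary 1.** Fix $a>1/2$, $\beta\in[0,1)$ and $\lambda>0$. Let Assumptions 1 and 2 hold with $\sigma_j\propto j^{-a}$. As $d\to\infty$, with constants depending only on $a,\beta,\lambda$:

- If $2\beta\lambda<1-\beta$, then $M^*(\lambda)=\Theta(d)$.
- If $2\beta\lambda>1-\beta$, then $M^*(\lambda)$ is $\Omega(d^{1/(2a)})$ and $O(d^{1/(2a)}\log^2d)$.

**Partial feedback changes the order of the memory.** Take $\sigma_j=1/j$. With $\beta=0.9$, a slowdown of $1.06$ takes $\tilde\Theta(\sqrt d)$ bits, while a slowdown of $1.05$ takes $\Theta(d)$ bits. With $\beta=0$, the best slowdown is $\Theta(\sqrt{d/M})$ throughout the range $C\sqrt d\ln^2d\le M\le cd$.

## 4 The broken power law of the error vector

Li et al. plot the error vector before any error compression. We study it when the gradient is pure noise, so that it follows the Markov chain

$$\mathbf e_{t+1}=\mathbf e_t+\boldsymbol\xi_t-\mathcal Q(\boldsymbol\xi_t+\gamma\mathbf e_t).\tag{3}$$

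Put $s_*=\|\boldsymbol\sigma\|_1/d+\sigma\sqrt{\gamma/d}$ and

$$\phi_j=\begin{cases}s_*,&\sigma_j\le\gamma s_*,\\ (\sigma_js_*/\gamma)^{1/2},&\gamma s_*\le\sigma_j\le s_*,\\ \sigma_j^{3/2}(\gamma s_*)^{-1/2},&s_*\le\sigma_j\le s_*/\gamma,\\ \sigma_j^2/s_*,&s_*/\gamma\le\sigma_j.\end{cases}$$

**Theorem 3.** For noise as in Assumption 2, the chain (3) has a stationary law. Under every stationary law, $\mathbb Es^2\asymp s_*^2$, and for every $j$ and $y\ge1$,

$$\mathbb P(|e_j|\ge c\phi_j)\ge c,\qquad\mathbb P(|e_j|\ge y\phi_j)\le Cy^{-1/2}.$$

The proof is in Appendix D. The constants do not depend on $d$, $\beta$ or $\boldsymbol\sigma$.

For $\sigma_j=j^{-a}$, the log-log plot of $\phi_j$ against $j$ is piecewise linear. Its successive slopes are $-2a$, $-3a/2$, $-a/2$ and $0$, whenever the corresponding ranges are nonempty. At $\beta=0$ the middle two pieces vanish. If also $a>1/2$, all but $O(d^{1/(2a)})$ coordinates lie on the flat piece. This agrees qualitatively with the observations of Li et al.

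## 5 Conclusion and future work

In our model, the feedback parameter decides whether sublinear error memory is possible, and the threshold slowdown is $(1+\beta)/(2\beta)$.

The results have three limitations.

- They concern the unmodified scaled sign. Other one-bit compressors, such as the randomly rotated one of Vargaftik et al. (2021), need no error vector for a constant slowdown.
- Assumption 3 excludes compressors that steer the floor toward a fixed sign pattern, including sketches that reuse their hash functions across iterations. Our bounds therefore do not predict the sketch sizes measured by Li et al.
- Algorithm 2 knows the noise profile, and the $o(1)$ in (2) is not uniform in $d$. We have not tested it in training.

A version of Algorithm 2 that learns the profile, and an extension to correlated noise, remain open.

# Appendix

## A Additional details

Write $\mathbf b_t=\nabla f(\mathbf x_t)$ and $\bar{\mathbb E}Y=\frac1T\sum_{t<T}\mathbb EY_t$. We omit $t$ within a single step. "The past" means everything before $\boldsymbol\xi_t$ is drawn. Let $v_j(\mathbf u)$ be the variance of $\mathcal C(\mathbf u)_j$, let $v=\sum_jv_j$, and put

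$$\Gamma=\Gamma_T,\qquad S=\bar{\mathbb E}[ds^2],\qquad Z_j=\bar{\mathbb E}v_j(\mathbf u),\qquad Z=\sum_jZ_j=\sigma^2\omega_T .$$

In statements about $T\to\infty$, the constant in $O(\cdot)$ may depend on everything except $T$ and $\eta$. Since $\gamma\|\mathbf e\|\le ds+\|\mathbf g\|$,

$$\bar{\mathbb E}\|\mathbf e\|^2=O(1+\Gamma+S).\tag{4}$$

The symbol $\mathcal E$ denotes any term of size $O\big(\sqrt{\Gamma(1+\Gamma+S)}+1/T\big)$. By Cauchy–Schwarz, it absorbs the averaged terms below that contain $\mathbf b$.

**Energy identities.** We have $u_j=\beta e_j+q_j(|p_j|-s)$ and $\gamma\mathbf e=\mathbf p-\mathbf g$. So the energy $D_j=(e_j+g_j)^2-u_j^2$ removed by the message satisfies

$$D_j=s^2+2sq_ju_j,\qquad\sum_jD_j=\frac{1+\beta}\gamma ds^2-\frac{2\beta}\gamma s\langle\mathbf q,\mathbf g\rangle.\tag{5}$$

Telescoping $\mathbb Ee_{t,j}^2$ and using unbiasedness gives

$$\bar{\mathbb E}D_j+\tfrac1T\mathbb Ee_{T,j}^2=\sigma_j^2+Z_j+\mathcal E.\tag{6}$$

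**One noise coordinate.** Let $s_{-j}=s-|p_j|/d$, which does not involve $\xi_j$. Then $sq_j=s_{-j}q_j+p_j/d$ is nondecreasing in $\xi_j$, so

$$\mathbb E[sq_j\xi_j]\ge0.\tag{7}$$

Given the past and the other noise coordinates, $u_j$ equals one of two affine functions of $\xi_j$, each with slope $1-1/d\ge1/2$. An interval of length $\sigma_j/2$ contains $\xi_j$ with probability at most $1/5$. Hence, for any $y$ determined by the past,

$$\mathbb P\big(|u_j-y|\ge\sigma_j/8\ \big|\ \text{past}\big)\ge1/2.\tag{8}$$

**Lemma 1.** If all second moments are finite and $Z+S=O(1+\Gamma)$, then $\Gamma\to0$ and (2) holds.

*Proof.* We use the virtual iterate $\mathbf z_t=\mathbf x_t-\frac\eta N\sum_i\mathbf e_t^i$ of Stich et al. (2018) and Li et al. (2023). Its increment is $-\eta\mathbf b_t$ plus a martingale difference with second moment $\eta^2(\sigma^2+\mathbb Ev(\mathbf u_t))/N$. Smoothness gives $\|\nabla f(\mathbf z_t)-\mathbf b_t\|\le L\|\mathbf z_t-\mathbf x_t\|$. Summing the descent inequality for $f(\mathbf z_t)$ therefore yields

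$$\Big(1-\frac{L\eta}2\Big)\Gamma\le\frac{f(\mathbf x_0)-f^*}{\eta T}+L\eta\sqrt{\Gamma\,\bar{\mathbb E}\|\mathbf e\|^2}+\frac{L\eta}{2N}(\sigma^2+Z).$$

By (4) and the hypothesis, the last two terms are $O(\eta(1+\Gamma))$. Thus $\Gamma\to0$. The middle term is then $o(\eta)$, which gives (2). ∎

## B Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Put $\mu=M/d$ and pass to a subsequence on which $Z\to\omega\sigma^2$. All second moments in these runs are finite, by induction on $t$. We use Lemmas 2 and 3, proved below.

**Step 1: the error vector stays bounded.** Sum (6) over $j>k$ and drop its nonnegative boundary terms. Bound $D_j$ from below by (5) and Lemma 3, and apply (13) with $\tau=3s$. For every integer $0\le k\le d$, this gives

$$(1-k/d)S\le\sum_{j>k}\sigma_j^2+Z+24\mu S+4\sqrt{\mu SZ}+\mathcal E.\tag{9}$$

Since $\mu$ is small, the case $k=0$ shows that $S=O(1)$. Hence $\bar{\mathbb E}\|\mathbf e\|^2=O(1)$ and $\mathcal E=o(1)$.

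Some $T'\in[T-T^{2/3},T)$ therefore has $\mathbb E\|\mathbf e_{T'}\|^2=O(T^{1/3})$. Replace $T$ by $T'$. Now the boundary term in (6) is $o(1)$. We still have (9), $\Gamma\to0$ and $Z\le\omega\sigma^2+o(1)$.

**Step 2: the noise outside the top coordinates is small.** Take $k=\lceil\sqrt{Md}\rceil$. For small $\mu$, we have $16M\le k\le2\sqrt\mu\,d$. Let $\Sigma=\sum_j\min\{\sigma_j,\sigma_k\}\ge k\sigma_k$. By (8), and by (13) with $\tau=\sigma_k/8$,

$$\Sigma/16\le M\sigma_k/2+2\sqrt{MZ}\le\Sigma/32+2\sqrt{MZ}.$$

It follows that $\sum_{j>k}\sigma_j^2\le\sigma_k\Sigma\le\Sigma^2/k\le4096\sqrt\mu\,Z$. Insert this in (9) and use $2\sqrt{SZ}\le S+Z$ to obtain

$$S\le(1+C\sqrt\mu)Z+o(1).\tag{10}$$

**Step 3: proof of (i).** Sum (6) over all $j$. By (5), (7) and (10),

$$\sigma^2+Z\le\frac{1+\beta}{1-\beta}S+o(1)\le\frac{1+\beta}{1-\beta}(1+C\sqrt\mu)Z+o(1).$$

Rearranging proves (i).

**Step 4: proof of (ii).** Fix $j$ and define

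$$\hat s(\mathbf e)=\mathbb E_{\boldsymbol\xi}\|\boldsymbol\xi+\gamma\mathbf e\|_1/d,\qquad\tau(\mathbf e)=\sigma_j+\hat s(\mathbf e).$$

Both functions are even in every coordinate. Apply (12) to the function that clips $e_j$ to $[-\tau(\mathbf e),\tau(\mathbf e)]$. Together with unbiasedness and Cauchy–Schwarz, this gives

$$\mathbb E|u_{t-1,j}|\le\sqrt{\mathbb Er_j(\mathbf u_{t-1})\ \mathbb E\tau(\mathbf e_t)^2}+\mathbb E\big(|e_{t,j}|-\tau(\mathbf e_t)\big)_+.\tag{11}$$

In the other direction,

$$\mathbb E\big[|u_{t,j}|\ \big|\ \text{past}\big]\ge\big(|e_{t,j}|-\tau(\mathbf e_t)\big)_++\sigma_j/16-2\|\mathbf b_t\|.$$

If $|e_{t,j}|\le\tau(\mathbf e_t)$, this follows from (8). Otherwise it follows from Jensen's inequality, which bounds the left side from below by $|e_{t,j}|-\hat s(\mathbf e_t)-2\|\mathbf b_t\|$.

Combine the two inequalities and average over $1\le t<T$. The terms $\mathbb E|u_{t,j}|$ telescope, and $\mathbb E|u_{T-1,j}|\le\mathbb E|e_{T,j}|=o(T)$. Also $\hat s(\mathbf e)\le\mathbb E[s\mid\text{past}]+\|\mathbf b\|$, so $\bar{\mathbb E}\tau^2\le2\sigma_j^2+2S/d+o(1)$. Therefore

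$$\bar{\mathbb E}r_j\ge\frac{\sigma_j^2}{512(\sigma_j^2+S/d)}-o(1).$$

Sum over $j$. Since $\sum_jr_j\le2M$ and $S\le C\omega\sigma^2+o(1)$, this proves (ii). ∎

The next lemma uses the random-sign information argument familiar from distributed estimation (e.g., Zhang et al., 2013).

**Lemma 2.** Under Assumption 3, for every $\mathbf u$ there are numbers $r_j(\mathbf u)\ge0$ with $\sum_jr_j(\mathbf u)\le2M$ and the following property. If $\varphi$ is odd in coordinate $j$, even in the others, and square integrable under the law of $\mathcal C(\mathbf u)$, then

$$\big(\mathbb E\varphi(\mathcal C(\mathbf u))\big)^2\le r_j(\mathbf u)\,\mathbb E\big[\varphi(\mathcal C(\mathbf u))^2\big].\tag{12}$$

Consequently, for every $\tau\ge0$,

$$\sum_j\min\{|u_j|,\tau\}\le4M\tau+2\sqrt{Mv(\mathbf u)}.\tag{13}$$

*Proof.* Let $\boldsymbol\varepsilon$ be uniform on $\{\pm1\}^d$, let $Y=\mathcal C(\boldsymbol\varepsilon\circ\mathbf u)$, and set $r_j=\mathbb E\big[\mathbb E[\varepsilon_j\mid Y]^2\big]$. By Pinsker's inequality, independence of the signs, and Assumption 3(c),

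$$\sum_jr_j\le2\sum_jI(\varepsilon_j;Y)\le2I(\boldsymbol\varepsilon;Y)\le2M\ln2 .$$

By Assumption 3(b), $\varepsilon_j\varphi(Y)$ has the law of $\varphi(\mathcal C(\mathbf u))$. Conditioning on $Y$ and applying Cauchy–Schwarz gives (12).

Taking $\varphi(\mathbf e)=e_j$ gives $u_j^2\le r_j(u_j^2+v_j)$. At most $4M$ indices have $r_j>1/2$. The others satisfy $|u_j|\le\sqrt{2r_jv_j}$, and these terms sum to at most $2\sqrt{Mv}$. ∎

**Lemma 3.** At every step, $\ \mathbb E[sq_ju_j]\ge-\mathbb E[s\min\{|u_j|,3s\}]-\mathbb E[s|b_j|]/\gamma$.

*Proof.* Condition on the past and on $|\mathbf p|$, which fixes $s$. Recall that $-q_ju_j=-\beta q_je_j+s-|p_j|$. If $\beta|e_j|\le2s$, this is at most $\min\{|u_j|,3s\}$ pointwise.

Suppose instead that $\beta|e_j|>2s$. Given the past, $p_j$ is Gaussian with mean $b_j+\gamma e_j$, so the conditional mean of $q_j$ has the sign of $b_j+\gamma e_j$. The conditional mean of $-q_ju_j$ is thus at most $|b_j|/\gamma+(s-|p_j|)_+$. If $|p_j|<s$, then $|u_j|\ge\beta|e_j|-s\ge s$. Hence $(s-|p_j|)_+\le\min\{|u_j|,3s\}$.

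In both cases, multiply by $s$ and take expectations. ∎

*Proof of Proposition 1.* Pass to a subsequence attaining $\kappa$, so that $\Gamma=O(\eta)$. We have $\eta^2ds_t^2=\|\mathbf x_{t+1}-\mathbf x_t\|^2$. By (4), the average of $\mathbb E\|\mathbf e_t\|^2$ over $t<T-1$ is therefore $O(1/\eta)$. The corresponding average for $\mathbf z_t=\mathbf x_t-\eta\mathbf e_t$ is $O(\eta)$.

Among the last $T/\sqrt{\eta T}$ of these indices, choose $T'$ with $\mathbb E\|\mathbf z_{T'}\|^2=O(\eta\sqrt{\eta T})=o(\eta^2T)$. Sum the identity

$$\mathbb E\|\mathbf z_{t+1}\|^2=\mathbb E\|\mathbf z_t\|^2-2\eta\,\mathbb E\langle\mathbf z_t,\mathbf x_t\rangle+\eta^2\big(\mathbb E\|\mathbf x_t\|^2+\sigma^2+\mathbb Ev(\mathbf u_t)\big)$$

over $t<T'$. With all averages now taken over $t<T'$, we get

$$\sigma^2+Z\le2\Gamma/\eta+2\sqrt{\Gamma\,\bar{\mathbb E}\|\mathbf e\|^2}+o(1).$$

This first gives $Z=O(1)$. Step 1 above then gives $\bar{\mathbb E}\|\mathbf e\|^2=O(1)$, so the square root tends to zero. Hence $Z\le(\kappa-1)\sigma^2+o(1)$, and the proof of Theorem 1 applies to the shortened runs. ∎

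## C Proofs of Theorem 2, Proposition 2 and Corollary 1

*Proof of Theorem 2.* Since $\lambda\le d$, we have $d_\lambda\ge1$. For $c_0$ small and $C$ large, the hypothesis gives $d\ge1/\gamma$, $k>d_\lambda$ and $4(k+1)\le\rho d$. Put $\Theta=\frac{1+\beta}\gamma(1+\rho)^2-1$. Then

$$\frac\rho\gamma\le\frac\Lambda d\le\frac{2\beta+2\rho}\gamma\le\Theta,\qquad1+\Theta\le\frac3\gamma,\qquad\Lambda\le\frac{2d}\gamma\le2d^2.\tag{14}$$

**Step 1: one call of the compressor.** Round the head by systematic sampling (Madow, 1949). Let $h=\|\mathbf u_H\|_1/d^2$, let $P_j=\sum_{i\le j}|u_i|$, and let $U$ be uniform on $[0,1)$. Output

$$h\operatorname{sign}(u_j)\big(\lfloor P_j/h+U\rfloor-\lfloor P_{j-1}/h+U\rfloor\big),\qquad j\in H,$$

or zero if $h=0$. This rounds each entry without bias to a neighboring multiple of $h$ and preserves the $\ell_1$ norm. Each entry has variance at most $h^2/4\le A^2$, by (14).

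The head and coordinate $d$ take at most $Ck\ln d$ bits. With Lemma 4, the total is at most $M/4+Ck\ln d\le M$. The decoder also uses $A$ and $\|\mathbf u_H\|_1$, which depend only on $|\mathbf u|$. Every step is unbiased and sign-symmetric, so Assumption 3 holds. Moreover,

$$v(\mathbf u)\le dA^2+\ell^2-u_d^2.\tag{15}$$

The output has norm $O(1+\|\mathbf u\|)$, so all second moments in the run are finite.

**Step 2: one step of the run.** From now on, $A=A_t$ is the amplitude used to produce $\mathbf e_t$, with $A_0=0$, and $A'=A_{t+1}$. Define

$$\nu=\|\mathbf g\|_1/d,\qquad R=R(\mathbf g)=\nu/\rho+3\|\mathbf g_J\|_K/\gamma .$$

The function $R$ is a norm and is monotone in $|\mathbf g|$. Since $\gamma\|\mathbf e\|_1/d=(1+\rho)A$,

$$|s-(1+\rho)A|\le\nu.\tag{16}$$

For $j\in J$, either $e_j=Aq_j$ or $\gamma A\le|g_j|$. In both cases $|u_j|\le\rho A+\nu+3|g_j|/\gamma$. As $\|\mathbf 1\|_K\le1/(4\rho)$, it follows that

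$$\|\mathbf u_J\|_K\le A/4+R.$$

On the remaining coordinates,

$$\|\mathbf u_H\|_1+|u_d|\ge\Lambda A-d\nu-(k+1)s\ge\Lambda(A/2-2R).$$

If the second term attains the maximum defining $A'$, then $\ell=\max\{|u_d|,\Lambda\alpha\}$. Otherwise $A/4+R>A/2-2R$, which gives $\alpha<A'\le4R$ and $\ell\le4\Lambda R$. For $t\ge1$ we also have $|e_d|\ge\Lambda\alpha$. Hence, for $t\ge1$,

$$\ell^2-u_d^2\le2\Lambda\alpha(s+|g_d|)+16\Lambda^2R^2\,\mathbf 1\{R>\alpha/4\}.\tag{17}$$

At $t=0$ there is an extra term $\Lambda^2\alpha^2$, which contributes only to $\mathcal E$.

**Step 3: the noise is small in the norm $R$.** Let $\tau=\sigma\sqrt{\lambda/d}$ and $\epsilon^2=(1+1/\lambda)d_\lambda/k$. Since $k>d_\lambda$, we have $\sigma_k<\tau$. Consequently

$$\|\boldsymbol\sigma_J\|_K\le\max\{\sigma_k,\|\boldsymbol\sigma_J\|/\sqrt k\}\le\tau\sqrt{d_\lambda/k}\le\epsilon\tau .$$

By Cauchy–Schwarz,

$$\|\boldsymbol\sigma\|_1^2\le(\sigma^2+d\tau^2)\sum_j\frac{\sigma_j^2}{\sigma_j^2+\tau^2}\le(1+1/\lambda)\,d\tau^2d_\lambda .$$

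Thus $R(\boldsymbol\sigma)\le35\epsilon\tau/\gamma$. The lower bound on $M$ makes this at most $\alpha/(40\sqrt{\ln d})$.

Let $G=\max_j|\xi_j|/\sigma_j$. Then $R(\boldsymbol\xi)\le G\,R(\boldsymbol\sigma)$, and a union bound gives $\mathbb E(G-y)_+^2\le2de^{-y^2/2}$. Taking $y=5\sqrt{\ln d}$, we obtain

$$\mathbb E\big(R(\boldsymbol\xi)-\alpha/8\big)_+^2\le\alpha^2d^{-11}/256,\qquad\mathbb ER(\boldsymbol\xi)^2\le\alpha^2.\tag{18}$$

**Step 4: energy balance.** Let $X^2=\frac1T\sum_{t=1}^T\mathbb EA_t^2$. The last term of (17) is at most

$$128\Lambda^2\big[(R(\boldsymbol\xi)-\alpha/8)_+^2+R(\mathbf b)^2\big].$$

By (14) and (18), its average is at most $\Lambda\alpha^2+\mathcal E$. For the first term of (17), use $s\le2A+R$ and $\mathbb E|\xi_d|\le\mathbb E\|\boldsymbol\xi\|_1/d\le\alpha$. Then (15) gives

$$Z\le dX^2+d\Theta(4\alpha X+5\alpha^2)+\mathcal E.\tag{19}$$

Next, (5), (16) and $\nu\le\rho R$ give

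$$\sum_jD_j\ge(1+\Theta)dA^2-\frac d\gamma(12A\nu+2\nu^2)\ge(1+\Theta)dA^2-d\Theta(12AR+2R^2).$$

At the endpoint, $\|\mathbf e_T\|^2\ge\|\mathbf e_T\|_1^2/d\ge(1+\Theta)dA_T^2$, because $1/\gamma\ge1+\beta$. Summing (6) over $j$ therefore yields

$$(1+\Theta)dX^2\le\sigma^2+Z+d\Theta(12\alpha X+2\alpha^2)+\mathcal E.$$

Combining this with (19),

$$X^2\le\frac{\sigma^2}{d\Theta}+16\alpha X+7\alpha^2+\mathcal E.\tag{20}$$

By (16), $S=O(1+\Gamma+X^2)$. So (19) and (20) imply $X^2+Z+S=O(1+\Gamma)$. Lemma 1 gives (2) and $\Gamma\to0$, and hence $\mathcal E=o(1)$.

Now (20) gives $X\le\sigma/\sqrt{d\Theta}+19\alpha+o(1)$. By (19) and (14),

$$\sqrt Z\le\sqrt d\,\big(X+3(1+\Theta)\alpha\big)+o(1)\le\frac\sigma{\sqrt\Theta}+\frac{28\sqrt d\,\alpha}\gamma+o(1).$$

The second term equals $\sigma\sqrt\lambda$, and $\Theta\ge(2\beta+2\rho)/\gamma$. This proves the theorem. ∎

**Lemma 4.** Every $\mathbf y\in K$ has an unbiased, sign-symmetric encoding as a vector in $\{\pm1\}^J$ that uses a seed and at most $M/4+Ck\ln d$ bits.

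*Proof.* Cut $J$ into at most $M/4+1$ fixed intervals of length at most $\lceil4d/M\rceil\le5d/M$. Mark each index $j$ at which $\lfloor12\sum_{i\le j}(|y_i|-4\rho)_+^2\rfloor$ increases, and cut it out as a singleton. There are at most $12k$ marks, and we store their positions. Each of the other resulting blocks $I$ satisfies

$$\|\mathbf y_I\|^2\le2\big(16\rho^2\cdot5d/M+1/12\big)\le1/3 .$$

Let the seed be a uniform vector $\mathbf w\in\{\pm1\}^J$. For each block, form a complex Riesz product in the manner of Salem and Zygmund (1947):

$$F_I=\tfrac12\operatorname{Im}\prod_{j\in I}(1+2\mathrm i\,y_jw_j).$$

For a singleton, $|F_I|=|y_j|\le1$. For the other blocks, $|F_I|\le\frac12e^{2\|\mathbf y_I\|^2}<1$.

Store one sign $\chi_I$ with conditional mean $F_I$, and output $\chi_I\mathbf w_I$. Expanding the product shows that $\mathbb E[F_Iw_j]=y_j$. Flipping the same signs in $\mathbf y$ and $\mathbf w$ leaves $F_I$ unchanged, which gives symmetry. There are at most $M/4+1+24k$ blocks, so the bit count follows. ∎

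**Remark.** The memory saving does not rely on a long seed. Four-wise independent signs need $O(\log d)$ random bits and satisfy $\mathbb E|\langle\mathbf z,\mathbf w_I\rangle|\ge\|\mathbf z\|/\sqrt3$. The left side is the support function of the convex set $\{\mathbb E[F\mathbf w_I]:|F|\le1\}$, so a suitable $F_I$ still exists. This variant gives up symmetry, which the convergence analysis does not use.

*Proof of Proposition 2.* Let $\epsilon=\gamma\sqrt{\lambda/8}$. Round each entry stochastically to a multiple of $\epsilon\|\mathbf u\|_1/d$. The resulting integer vector has $\ell_1$ norm at most $d/\epsilon+d$, so it takes at most $d\log_2(C/\epsilon)$ bits.

With $\nu=\|\mathbf g\|_1/d$, we have $\|\mathbf u\|_1\le2d(s+\nu)/\gamma$ and $d\nu^2\le\|\mathbf g\|^2$. Since $v(\mathbf u)\le\epsilon^2\|\mathbf u\|_1^2/(4d)$,

$$Z\le\tfrac\lambda4(S+\sigma^2+\Gamma).$$

By (5) and the inequality $2s\langle\mathbf q,\mathbf g\rangle\le ds^2+\|\mathbf g\|^2$,

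$$\gamma\sum_jD_j\ge ds^2-\beta\|\mathbf g\|^2.\tag{21}$$

So (6) gives $S\le\sigma^2+Z+\mathcal E$. The two bounds imply $Z+S=O(1+\Gamma)$, and Lemma 1 applies. They then give $Z\le\frac\lambda4(2\sigma^2+Z)+o(1)$, so $\limsup_T\omega_T\le\lambda$. ∎

*Proof of Corollary 1.* For $a>1/2$ and fixed $\lambda$, we have $d_\lambda=\Theta(d^{1/(2a)})$. If $2\beta\lambda<1-\beta$, use Theorem 1(i) and Proposition 2. If $2\beta\lambda>1-\beta$, use Theorem 1(ii), and apply Theorem 2 at level $\big(\sqrt\lambda-\sqrt{(1-\beta)/(2\beta)}\big)^2$. ∎

## D Proof of Theorem 3

Write $\mathbf e'$ for the state following $\mathbf e$. By (21) and $ds^2\ge\|\mathbf p\|^2/d$,

$$\mathbb E\big[\|\mathbf e'\|^2\mid\mathbf e\big]\le(1-\gamma/d)\|\mathbf e\|^2+\sigma^2/\gamma .$$

The chain is Feller, since $\boldsymbol\xi$ has a density and $\mathcal Q$ is continuous off the coordinate hyperplanes. The drift inequality therefore gives a stationary law, and shows that every stationary law has a finite second moment. Fix one such law.

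**Step 1: the scale.** Stationarity and (5) give

$$(1+\beta)\,d\,\mathbb Es^2=\gamma\sigma^2+2\beta\,\mathbb E[s\langle\mathbf q,\boldsymbol\xi\rangle].$$

The last expectation lies between $0$ and $\|\boldsymbol\sigma\|_1\sqrt{\mathbb Es^2}$, by (7) and Cauchy–Schwarz. Also,

$$\hat s:=\mathbb E[s\mid\mathbf e]\asymp\frac1d\sum_j(\sigma_j+\gamma|e_j|).\tag{22}$$

Together these show that $\mathbb Es^2\asymp s_*^2$.

**Step 2: the restoring drift.** Fix $j$. Put $V=\sigma_j^2+s_*^2$ and $\psi(y)=\gamma y/(\sigma_j+\gamma y)$. Checking the four cases in the definition of $\phi_j$ gives

$$s_*\phi_j\psi(\phi_j)\asymp V.\tag{23}$$

Let $m=\mathbb E[sq_j\mid\mathbf e]$, so that $m=\mathbb E[s_{-j}\mid\mathbf e]\,\mathbb E[q_j\mid\mathbf e]+\gamma e_j/d$. We have $|\mathbb E[q_j\mid\mathbf e]|\asymp\psi(|e_j|)$ and $\gamma|e_j|\asymp\psi(|e_j|)\,\mathbb E[|p_j|\mid\mathbf e]$. Thus $m$ has the sign of $e_j$, and $|m|\asymp\hat s\,\psi(|e_j|)$.

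The increment $W=e_j'-e_j=\xi_j-sq_j$ has conditional mean $-m$. Stationarity of $e_j^2$ gives $2\mathbb E[e_jm]=\mathbb EW^2\lesssim V$. Hence

$$\mathbb E\big[\hat s\,|e_j|\,\psi(|e_j|)\big]\lesssim V,\qquad\mathbb E|m|\lesssim V/\phi_j\lesssim s_*.\tag{24}$$

The second bound follows from the first by splitting at $|e_j|=\phi_j$ and using (23).

**Step 3: the coordinate is rarely near zero.** We first show that

$$\mathbb P\big(|W|\ge c(\sigma_j+\hat s)\ \big|\ \mathbf e\big)\ge c.\tag{25}$$

If $\hat s\le20\sigma_j$, this follows from (8). Otherwise use $\operatorname{Var}(s\mid\mathbf e)\le\sigma^2/d^2\le\frac\pi2\hat s^2$. The Paley–Zygmund inequality gives $\mathbb P(s\ge\hat s/2\mid\mathbf e)\ge0.09$, while $\mathbb P(|\xi_j|\ge\hat s/4\mid\mathbf e)\le0.04$. This proves (25).

For $r>0$, let $h$ satisfy $h(0)=h'(0)=0$ and $h''=\mathbf 1_{[-2r,2r]}$. By stationarity,

$$\mathbb E\big[h(e_j+W)-h(e_j)-h'(e_j)W\big]=\mathbb E[h'(e_j)m]\le2r\,\mathbb E|m|.$$

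The bracket on the left is nonnegative, and it is at least $\frac12\min\{|W|,r\}^2$ when $|e_j|\le r$. By (24) and (25), for $0<\ell\le r$,

$$\mathbb P\big(|e_j|\le r,\ \sigma_j+\hat s\ge\ell\big)\lesssim\frac{rV}{\ell^2\phi_j}.\tag{26}$$

**Step 4: the scale is rarely small.** Let $0<\epsilon\le1$ and $r=\epsilon\sigma_j^2/s_*$. Then $\mathbb P(\sigma_j+|e_j|\le r)\lesssim\epsilon$. Indeed, the event is empty if $r<\sigma_j$, and otherwise (26) applies with $\ell=\sigma_j$.

This holds for every $j$. By Markov's inequality, with probability at least $1-C\epsilon$ the coordinates where the event occurs carry at most half of $\sigma^2$. In that case (22) gives

$$\hat s\gtrsim\frac{\|\boldsymbol\sigma\|_1}d+\frac{\epsilon\gamma\sigma^2}{ds_*}\gtrsim\epsilon s_*.$$

After rescaling $\epsilon$, we conclude that

$$\mathbb P(\hat s<\epsilon s_*)\lesssim\epsilon.\tag{27}$$

**Step 5: the two bounds.** By (23), (24), (27) and Markov's inequality,

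$$\mathbb P(|e_j|\ge y\phi_j)\lesssim\epsilon+\frac1{\epsilon y}.$$

Taking $\epsilon=y^{-1/2}$ proves the upper bound.

For the lower bound, fix an absolute $\epsilon\le1$ with $\mathbb P(\hat s\ge\epsilon s_*)\ge3/4$, and put $\ell=\epsilon\sqrt V$. Then $\mathbb P(\sigma_j+\hat s\ge\ell)\ge3/4$. Take $r=c_1\phi_j$, with $c_1$ small enough that the bound in (26) is at most $1/4$.

If $r\ge\ell$, then (26) gives $\mathbb P(|e_j|>r)\ge1/2$. If $r<\ell$, then stationarity and (25) give

$$2\,\mathbb P(|e_j|\ge cr/2)\ge\mathbb P(|W|\ge c\ell)\ge3c/4 .$$

In both cases $|e_j|\gtrsim\phi_j$ with probability bounded below by an absolute constant. ∎
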